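# Sharp Regret Floors for Temporal Difference Gaussian Processes on Finite Stochastic Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

TD-GP-UCB (Lederer et al., 2026) searches for a policy by fitting a Gaussian process to the temporal differences of long roll-outs. We show that its sublinear regret guarantee fails under arbitrarily small process noise, and we determine the best guarantee that can replace it. We consider finitely many states and policies, irreducible dynamics, and strictly positive definite kernels. Let $\eta$ be the sub-Gaussian parameter of the next state's value, and let $\kappa$ bound the relative entropy of the initial distribution with respect to the stationary one. The worst-case asymptotic regret per episode is then of order $\gamma^2\eta\sqrt\kappa/(1-\gamma)$ for discount factor $\gamma$. We find its exact value for reversible dynamics, and its exact leading constant as $\kappa\to\infty$ in general. In that limit, no rule that uses only the limiting temporal difference loss gains more than a factor $\sqrt2$. For geometric roll-outs of mean length $M$, the worst case grows like $\sqrt{\log M}$ with the same constant, and it vanishes at $M=1/(1-\gamma)$.

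## 1. Introduction

Bayesian optimization is a standard tool for tuning policies with few parameters. It usually reduces each roll-out to its return. Lederer et al. (2026) instead place a Gaussian process (GP) prior on the value function and treat every reward as a noisy measurement of a temporal difference (TD). For the resulting algorithm, TD-GP-UCB, they state a regret bound of order $\sqrt N$ times an information gain after $N$ episodes. The bound deteriorates with the roll-out length, which they attribute to their proof technique.

Under stochastic transitions, however, the measurement noise depends on the next state, which is part of the regression input. This is the classical double sampling problem (Baird, 1995), and it is known to cause a bias. The size of this bias limits every possible guarantee for the algorithm. The usual change of measure bounds it by a power of the density ratio between the initial and the stationary distribution. We show that, on finite problems with a strictly positive definite kernel, the true dependence is the square root of a logarithm.

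**Contributions:** Our results concern finite problems with irreducible dynamics, in the limit of many episodes.

- **Error bounds:** The limiting error of the TD-GP is sub-Gaussian under the stationary distribution. Its parameter does not depend on the number of states, the mixing time, or the size of the rewards.
- **Sharp regret floors:** Matching constructions give the worst-case regret per episode exactly for reversible dynamics. For general dynamics, they give it within a factor $\sqrt2$, and with the exact leading constant for large relative entropy.
- **Limits of post-processing:** Two systems can share the entire limiting TD loss and have different returns. For large relative entropy, rules based only on this loss can lower the floor by at most a factor $\sqrt2$.
- **Roll-out length:** For geometric roll-outs, we determine how the floor grows with their mean length. It disappears when this length equals the effective horizon.

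Section 2 fixes the setting and Section 3 states the results. Section 4 relates them to earlier work, Section 5 gives two closed-form examples, and Section 6 concludes. Proofs are in the appendix.

## 2. Problem Statement

A policy parameter $\theta\in\Theta$ induces a transition matrix $P_\theta$ and a reward $r_\theta$ on a state set $\mathcal S$. Given a discount factor $\gamma\in(0,1)$ and an initial distribution $\rho$, the value function, return and regret are

$$V_\theta=(I-\gamma P_\theta)^{-1}r_\theta,\qquad J(\theta)=\rho(V_\theta),\qquad R_N=\sum_{n=1}^N\Big(\max_\theta J(\theta)-J(\theta_n)\Big).$$

Here $\rho(f)$ is the expectation of $f$ under $\rho$. Any family $(P_\theta,V_\theta)$ defines such a problem: take $\theta$ as the action and set $r_\theta=(I-\gamma P_\theta)V_\theta$.

**Assumption 2.1.** The sets $\mathcal S\subset\mathbb R^{d_s}$ and $\Theta\subset\mathbb R^{d_\theta}$ are finite. Each $P_\theta$ is irreducible, with stationary distribution $\omega_\theta$. The value noise $\xi_\theta(s,s^+)=V_\theta(s^+)-P_\theta V_\theta(s)$ satisfies

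$$\mathbb E\big[e^{t\xi_\theta(s,s^+)}\mid s\big]\le e^{\eta^2t^2/2}\qquad\text{for all } s,\ \theta \text{ and } t\in\mathbb R.$$

Lederer et al. (2026) assume process noise of size $\lambda$ and a value function of RKHS norm at most $B$. Their Lemmas A.1 and A.2 then give $\eta=O(B\lambda)$ for a fixed kernel and dimension.

Before episode $n$, TD-GP-UCB conditions the prior $\mathcal{GP}(0,k)$ on all previous transitions under the model

$$r_\theta(s)=V(s,\theta)-\gamma V(s^+,\theta)+\mathcal N(0,\sigma^2).$$

With posterior mean $\mu_n$ and standard deviation $\sigma_n$, it selects

$$\theta_n\in\arg\max_\theta\ \rho\big(\mu_n(\cdot,\theta)+\beta_n\sigma_n(\cdot,\theta)\big).$$

It then runs this policy for $M_n$ steps from a state drawn from $\rho$. We consider two schedules for the roll-out length.

- In a *growing schedule*, the $M_n$ are deterministic and tend to infinity. This includes the original choice $M_n=\Theta(\log n)$.
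- In a *geometric schedule*, each $M_n$ is drawn independently, with $\Pr(M_n>t)=q^t$ and mean $M=1/(1-q)$.

**Assumption 2.2.** The kernel $k$ is strictly positive definite on $\mathbb R^{d_s+d_\theta}$, and $\sigma>0$. The widths $\beta_n\ge0$ satisfy $\beta_n\to\infty$ and $\beta_n^2=o(n)$ almost surely.

Squared exponential and Matérn kernels qualify. On a finite problem, the log-determinant in the original widths is logarithmic in the number of transitions. These widths therefore satisfy $\beta_n^2=\Theta(\log n)$ for both logarithmic and geometric roll-outs.

Fix a configuration that satisfies Assumption 2.2. The *regret floor* of a class of problems is the supremum of $\mathbb E[\limsup_N R_N/N]$ over the class. Within Assumption 2.1, we study three floors:

- $\mathcal R(\eta,\kappa)$, for a growing schedule and problems with $\max_\theta\mathrm{KL}(\rho\|\omega_\theta)\le\kappa$;
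- $\mathcal R_{\rm rev}(\eta,\kappa)$, for the subclass in which every $P_\theta$ is reversible;
- $\mathcal R_M(\eta)$, for a geometric schedule and no restriction on the relative entropy.

## 3. Regret Floors of Temporal Difference GPs

We identify the limit of the algorithm in Section 3.1 and bound its error in Section 3.2. Section 3.3 gives the resulting regret floors. Sections 3.4 and 3.5 examine whether a different selection rule or roll-out length can lower them. Two constants appear throughout:

$$C_-=\frac{\gamma^2}{1-\gamma^2},\qquad C_+=\frac{\gamma^2}{(1-\gamma)\sqrt{1+\gamma^2}},\qquad 1<\frac{C_+}{C_-}<\sqrt2 .$$

### 3.1. The Limit of TD-GP-UCB

Set $\nu_\theta=\omega_\theta$ for a growing schedule, and $\nu_\theta=(1-q)\sum_{t\ge0}q^t\rho P_\theta^t$ for a geometric one. The *limiting loss* of $f:\mathcal S\to\mathbb R$ is

$$L_\theta(f)=\mathbb E_{s\sim\nu_\theta,\ s^+\sim P_\theta(s,\cdot)}\big[(f(s)-\gamma f(s^+)-r_\theta(s))^2\big].$$

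Up to constants, this is the limit of the model's negative log-likelihood per transition. It has a unique minimizer $W_\theta$. We write $\tilde J(\theta)=\rho(W_\theta)$.

**Proposition 3.1.** *Under Assumptions 2.1 and 2.2 and either schedule, almost surely $\mu_n(\cdot,\theta)\to W_\theta$ for all $\theta$. Moreover, almost surely, every $\theta$ that does not maximize $\tilde J$ is selected $O(\max_{n\le N}\beta_n^2)$ times in the first $N$ episodes.*

The implied constant depends on the problem and on the sample path.

### 3.2. Error Bounds

The algorithm thus optimizes $\tilde J$ in place of $J$. Its error at a state is an average of its errors at successors and predecessors, plus the value noise on incoming transitions. Applying Jensen's inequality to this average gives a recursion for the Laplace transform of the error, which leads to the following result.

**Theorem 3.2.** *Under Assumption 2.1 and a growing schedule, for all $\theta$ and $t\in\mathbb R$,*

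$$\omega_\theta\big(e^{t(V_\theta-W_\theta)}\big)\le e^{C_+^2\eta^2t^2/2}\qquad\text{and}\qquad|J(\theta)-\tilde J(\theta)|\le C_+\eta\sqrt{2\,\mathrm{KL}(\rho\|\omega_\theta)}.$$

*If $P_\theta$ is reversible, both inequalities hold with $C_-$ in place of $C_+$.*

For comparison, least squares projection gives $\|V_\theta-W_\theta\|_{L^2(\omega_\theta)}\le\gamma\eta/(1-\gamma)$. A change of measure turns this into

$$|J(\theta)-\tilde J(\theta)|\le\frac{\gamma\eta}{1-\gamma}\Big\|\frac{d\rho}{d\omega_\theta}\Big\|_{L^2(\omega_\theta)}.\tag{1}$$

For a fixed initial state of stationary probability $p$, Theorem 3.2 replaces the factor $p^{-1/2}$ in (1) by $\sqrt{2\log(1/p)}$.

### 3.3. Regret Bounds

Neither constant can be improved. The constant $C_-$ is approached by discretizations of a scalar linear Gaussian system. The constant $C_+$ is approached by irreversible chains built on a binary tree.

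**Theorem 3.3.** *Under Assumptions 2.1 and 2.2, for all $\eta,\kappa>0$,*

$$2C_-\eta\sqrt{2\kappa}=\mathcal R_{\rm rev}(\eta,\kappa)\le\mathcal R(\eta,\kappa)\le2C_+\eta\sqrt{2\kappa}.$$

*Moreover, $\mathcal R(\eta,\kappa)=(2C_+-o(1))\,\eta\sqrt{2\kappa}$ as $\kappa\to\infty$ with $\gamma$ fixed. Two policies suffice for the lower bounds.*

In particular, the floor cannot be removed by choosing other length scales, another $\sigma$, or other admissible confidence widths.

### 3.4. Limits of Post-Processing

One might hope to estimate the bias from the posterior covariance or from the residual loss, and then subtract it. However, the quadratic part of $L_\theta$ does not change when the chain is run backwards. We exploit this to hide a large difference in returns from the whole function $L_\theta$.

**Theorem 3.4.** *Fix $\gamma$ and $\epsilon>0$, and consider a growing schedule. For all sufficiently large $\kappa$ and all $\eta>0$, there are two systems $(P,r)$ and $(P',r')$ with the same $\mathcal S$ and $\rho$ such that:*

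1. *both satisfy Assumption 2.1 and have relative entropy at most $\kappa$;*
2. *their limiting losses agree at every $f:\mathcal S\to\mathbb R$;*
3. *their returns differ by at least $G=(2C_--\epsilon)\eta\sqrt{2\kappa}$.*

*Consequently, for each $m\ge2$, any randomized rule that selects a policy from $\rho$ and $(L_\theta)_{\theta\in\Theta}$ alone has expected suboptimality at least $(1-1/m)G$ on some such problem with $m$ policies.*

By Theorem 3.2, simply maximizing $\tilde J$ is therefore within a factor $\sqrt2$ of the best such rule for large $\kappa$.

*Remark 3.5.* Theorem 3.4 concerns the limiting loss. It does not restrict methods that also use the reward function, the ordered trajectories, or lower-order terms of the likelihood.

### 3.5. Dependence on the Roll-out Length

Long roll-outs shift the data away from the states that determine the return. For geometric schedules, $\log M$ takes over the role of $\kappa$.

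**Theorem 3.6.** *Suppose Assumptions 2.1 and 2.2 hold and the schedule is geometric.*

1. *If $M=1/(1-\gamma)$, then $\tilde J=J$ and $\mathcal R_M(\eta)=0$. If also $\beta_n^2=O(\log n)$, then $R_N=O(\log N)$ almost surely on each problem.*
2. *As $M\to\infty$ with $\gamma$ fixed, $\mathcal R_M(\eta)=(2C_++o(1))\,\eta\sqrt{2\log M}$.*

Thus longer roll-outs can cause a real loss. On these problems, the unchanged algorithm has sublinear regret with short random roll-outs, although they violate the length requirement of the original analysis.

## 4. Related Work

GP models of temporal differences go back to Engel et al. (2003), who later changed the noise model to accommodate stochastic transitions (Engel et al., 2005). The bias of the squared TD error is described by Baird (1995), Bradtke & Barto (1996), and Sutton & Barto (2018, Section 11.5). Patterson et al. (2022) evaluate it on a small random walk, and Saleh & Jiang (2019) advocate this loss for deterministic and nearly deterministic systems. Antos et al. (2008) and Zhu & Ying (2020) modify the objective to remove or reduce the bias. Its existence is therefore well established. To our knowledge, its entropic bound, the sharp constants, and Theorem 3.4 are new.

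Error propagation in approximate dynamic programming is commonly controlled through density ratios as in (1); see Farahmand et al. (2010). The first part of Theorem 3.6 applies the known identity between the error of a return and the mean Bellman residual under the discounted occupancy (Uehara et al., 2020; Xie & Jiang, 2020). Ollivier (2018) uses reversibility to interpret ordinary TD learning as gradient descent. Minimax lower bounds for kernel bandits and kernel reinforcement learning (Scarlett et al., 2017; Ma & Scarlett, 2026; Hu & Simchi-Levi, 2026) measure the cost of exploration, which vanishes per episode in our setting.

Two ideas in our upper bound have antecedents in probability. Combining forward and backward transitions is the basis of the decomposition of Lyons & Zheng (1988). Iterating a one-step bound on a Laplace transform is a standard route to concentration for contracting chains (Ollivier, 2009). In our setting the discount factor supplies the contraction, so the chain itself need not contract.

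## 5. Closed-Form Examples

### 5.1. Linear Regret under Arbitrarily Small Process Noise

Take the squared exponential kernel on $[0,1]\times\{\pm1\}$, with the original widths and roll-out lengths. Start at $s_0=1$. Under both policies, the next state is $1$ with probability $p\le1/2$ and $0$ otherwise. Let $V$ be the minimum-norm interpolant of

$$V(s,\theta)=\theta\,(s-1+\gamma^2/4),\qquad s\in\{0,1\},\ \theta\in\{\pm1\},$$

and define the rewards by the Bellman equation. The norm $B$ does not depend on $p$. For any $\lambda>0$ and small enough $p$, the process noise $w=s^+-p$ satisfies

$$\mathbb E\, e^{w^2/\lambda^2}\le pe^{1/\lambda^2}+e^{p^2/\lambda^2}\le2 .$$

The assumptions of Lederer et al. (2026) therefore hold.

Only the states $0$ and $1$ are visited. Equation (3) in Appendix B gives $V_\theta-W_\theta=\theta\gamma^2(s-p)/(1+\gamma^2)$. Hence

$$J(\theta)=\frac{\theta\gamma^2}4,\qquad\tilde J(\theta)=\theta\gamma^2\Big(\frac14-\frac{1-p}{1+\gamma^2}\Big).$$

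These have opposite signs, so Proposition 3.1 yields $R_N/N\to\gamma^2/2$ almost surely, for every $\lambda>0$.

This contradicts Lederer et al. (2026, Theorem 3.6). Their confidence bound requires noise that is centered conditionally on the regression input. That input contains $(s,s^+)$, which determines the noise. The objection does not apply to deterministic dynamics.

### 5.2. Finite Feature Sets

Theorem 3.2 does not extend to minimization over an arbitrary subspace containing $V$. Let the state be $(x,y,z)$. In each step, a uniform sign $x$ and a standardized Bernoulli$(e^{-\kappa})$ variable $y$ are redrawn independently, while $z\in\{\pm1\}$ alternates. Let $V=x+\Lambda z$, so that $\eta=1$. Let $\rho=\omega(\cdot\mid y>0)$, so that $\mathrm{KL}(\rho\|\omega)=\kappa$.

Use the two features $V$ and $x+y$. Up to a constant, the loss of $V-aV-b(x+y)$ is

$$(1+\gamma^2)\big((a+b)^2+b^2\big)+(1+\gamma)^2\Lambda^2a^2-2\gamma^2(a+b).$$

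As $\Lambda\to\infty$, its minimizer satisfies $a\to0$ and $b\to\gamma^2/(2+2\gamma^2)$. Since $\rho(V)=0$, the error in the return tends to $\gamma^2\sqrt{e^\kappa-1}/(2+2\gamma^2)$. A well-specified model with two features can thus have a bias that is exponential in $\kappa$.

## 6. Conclusion and Outlook

On finite irreducible problems, we determined the regret floor of TD-GP-UCB with strictly positive definite kernels. For large relative entropy, post-processing the limiting loss can lower this floor by at most a factor $\sqrt2$. Geometric roll-outs matched to the discount factor remove it.

Our results are asymptotic in the number of episodes. Finite-sample upper bounds on continuous spaces remain open, as does the exact constant for post-processing, which lies between $C_-$ and $C_+$.

## References

- Antos, A., Szepesvári, C., and Munos, R. Learning near-optimal policies with Bellman-residual minimization based fitted policy iteration and a single sample path. *Machine Learning*, 2008.
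- Baird, L. Residual algorithms: Reinforcement learning with function approximation. *ICML*, 1995.
- Berend, D. and Kontorovich, A. On the concentration of the missing mass. *Electron. Commun. Probab.*, 2013.
- Bradtke, S. and Barto, A. Linear least-squares algorithms for temporal difference learning. *Machine Learning*, 1996.
- Brascamp, H. and Lieb, E. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 1976.
- Engel, Y., Mannor, S., and Meir, R. Bayes meets Bellman: The Gaussian process approach to temporal difference learning. *ICML*, 2003.
- Engel, Y., Mannor, S., and Meir, R. Reinforcement learning with Gaussian processes. *ICML*, 2005.
- Farahmand, A., Munos, R., and Szepesvári, C. Error propagation for approximate policy and value iteration. *NeurIPS*, 2010.
- Hu, H. and Simchi-Levi, D. Minimax regret for Sobolev kernel-based reinforcement learning. arXiv:2610.34045, 2026.
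- Kearns, M. and Saul, L. Large deviation methods for approximate probabilistic inference. *UAI*, 1998.
- Lederer, A., Srivastava, A., Bagatella, M., and Krause, A. Policy search via Bayesian optimization with temporal difference Gaussian processes. *ICML*, 2026.
- Lyons, T. and Zheng, W. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque*, 1988.
- Ma, C. and Scarlett, J. A general $\widetilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082, 2026.
- Ollivier, Y. Ricci curvature of Markov chains on metric spaces. *J. Funct. Anal.*, 2009.
- Ollivier, Y. Approximate temporal difference learning is a gradient descent for reversible policies. arXiv:1805.00869, 2018.
- Patterson, A., White, A., and White, M. A generalized projected Bellman error for off-policy value estimation in reinforcement learning. *JMLR*, 2022.
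- Saleh, E. and Jiang, N. Deterministic Bellman residual minimization. *NeurIPS Workshop on Optimization Foundations for Reinforcement Learning*, 2019.
- Scarlett, J., Bogunovic, I., and Cevher, V. Lower bounds on regret for noisy Gaussian process bandit optimization. *COLT*, 2017.
- Sutton, R. and Barto, A. *Reinforcement Learning: An Introduction*. MIT Press, 2018.
- Uehara, M., Huang, J., and Jiang, N. Minimax weight and Q-function learning for off-policy evaluation. *ICML*, 2020.
- Williams, D. *Probability with Martingales*. Cambridge University Press, 1991.
- Xie, T. and Jiang, N. Q* approximation schemes for batch reinforcement learning: A theoretical comparison. *UAI*, 2020.
- Zhu, Y. and Ying, L. Borrowing from the future: An attempt to address double sampling. *MSML*, 2020.

## A. Convergence of the Algorithm

The quadratic part of $L_\theta$ is positive definite. Indeed, $\nu_\theta$ has full support, so if this part vanishes at $f$, then $f=\gamma P_\theta f$ and $f=0$.

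Let $\hat L_{n,\theta}$ be the sum of squared TD errors over the transitions collected with $\theta$ before episode $n$, and let $\hat A_{n,\theta}$ be the matrix of its quadratic part. Let $T_{n,\theta}$ and $N_{n,\theta}\le T_{n,\theta}$ count these transitions and episodes. Call $\theta$ *persistent* if it is selected infinitely often.

**Lemma A.1.** *Almost surely, $\hat L_{n,\theta}/T_{n,\theta}\to L_\theta$ coefficientwise for every persistent $\theta$.*

*Proof.* It suffices to show that the frequency of each transition $(x,y)$ tends to $\nu_\theta(x)P_\theta(x,y)$.

Under a geometric schedule, successive episodes with parameter $\theta$ are i.i.d. The expected count per episode is $\sum_tq^t\rho P_\theta^t(x)P_\theta(x,y)=M\nu_\theta(x)P_\theta(x,y)$, so the strong law applies.

Under a growing schedule, the count in episode $n$ has conditional mean $M_n\omega_\theta(x)P_\theta(x,y)+O(1)$ and conditional variance $O(M_n)$, as for every finite irreducible chain. The centered counts thus form a martingale with predictable variation $O(T_{n,\theta})$. A square-integrable martingale converges when its variation stays bounded, and is of smaller order than its variation otherwise (Williams, 1991, Sections 12.13–12.14). The martingale is therefore $o(T_{n,\theta})$. The $O(1)$ terms sum to $O(N_{n,\theta})$, which is $o(T_{n,\theta})$ because $M_n\to\infty$. $\square$

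*Proof of Proposition 3.1.* Let $K$ be the kernel matrix on $\mathcal S\times\Theta$. The posterior mean minimizes

$$\sigma^2f^\top K^{-1}f+\sum_\theta\hat L_{n,\theta}(f(\cdot,\theta)).$$

The posterior precision is $K^{-1}+\sigma^{-2}\hat A_n$, where $\hat A_n=\bigoplus_\theta\hat A_{n,\theta}$.

Let $\hat f_n(\cdot,\theta)$ be the minimizer of $\hat L_{n,\theta}$ of least Euclidean norm. It tends to $W_\theta$ for persistent $\theta$ and is eventually constant otherwise. Comparing the objective at $\mu_n$ and at $\hat f_n$ gives

$$\sigma^2\mu_n^\top K^{-1}\mu_n+(\mu_n-\hat f_n)^\top\hat A_n(\mu_n-\hat f_n)\le\sigma^2\hat f_n^\top K^{-1}\hat f_n=O(1).$$

Hence $\mu_n$ is bounded, and $\mu_n(\cdot,\theta)\to W_\theta$ for persistent $\theta$. For such $\theta$ and large $n$, we also have

$$\sigma_n^2(s,\theta)\le\sigma^2(\hat A_{n,\theta}^{-1})_{ss}=O(1/N_{n,\theta}).$$

Their acquisition values are therefore $O(1)+o(\beta_n)$.

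If $\theta$ is not persistent, its diagonal entries of the precision stay bounded, so $\sigma_n(s,\theta)$ is bounded away from zero. Since $\beta_n\to\infty$, its acquisition value eventually exceeds those of all persistent parameters. This is impossible, so every $\theta$ is persistent.

Finally, let $\delta=\max\tilde J-\tilde J(\theta)>0$. For large $n$, selecting $\theta$ requires $\beta_n\rho(\sigma_n(\cdot,\theta))\ge\delta/2$. This forces $N_{n,\theta}=O(\beta_n^2)$. $\square$

## B. Bounding the Error

Fix a policy and drop the index $\theta$. Treat the growing schedule as the case $q=1$. Write

$$u=V-W,\qquad F(x,y)=\nu(x)P(x,y),\qquad\nu^+=\nu P .$$

For both schedules, $\nu-q\nu^+=(1-q)\rho$.

**Lemma B.1.** *The error $u$ is the unique solution of*

$$\big(\nu(y)+\gamma^2\nu^+(y)\big)u(y)=\gamma\sum_zF(y,z)u(z)+\gamma\sum_xF(x,y)\big(u(x)+\gamma\xi(x,y)\big),\qquad y\in\mathcal S.\tag{2}$$

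*Proof.* The Bellman equation gives $V(x)-\gamma V(y)-r(x)=-\gamma\xi(x,y)$. Thus $u$ minimizes the strictly convex function $\sum_{x,y}F(x,y)(u(x)-\gamma u(y)+\gamma\xi(x,y))^2$. Differentiate in $u(y)$ and use $\sum_zF(y,z)\xi(y,z)=0$. $\square$

For $q=1$, let $P^*(y,x)=F(x,y)/\omega(y)$ be the time reversal of $P$. Then (2) reads

$$\big((1+\gamma^2)I-\gamma P-\gamma P^*\big)u=\gamma^2h,\qquad h(y)=\sum_xP^*(y,x)\xi(x,y)=(V-P^*PV)(y).\tag{3}$$

With $c=\gamma/(1+\gamma^2)<1/2$, its solution is

$$u=\frac{\gamma^2}{1+\gamma^2}\sum_{j\ge0}c^j(P+P^*)^jh .\tag{4}$$

The same series shows that the inverse of the matrix in (3) has norm at most $(1-\gamma)^{-2}$, both on $L^2(\omega)$ and in the supremum norm.

**Lemma B.2.** *Let $\gamma<q\le1$, $b=q(1-\gamma)+\gamma^2$ and $C_q=\gamma^2/\sqrt{b^2-\gamma^2}$. For all $t\in\mathbb R$,*

$$\nu(e^{tu})\le A_q\,e^{C_q^2\eta^2t^2/2},\qquad\text{where } A_1=1 \text{ and } A_q=\frac q{q-\gamma}\text{ for }q<1 .$$

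*Proof.* Put $a=\gamma/b<1$, $\zeta=(1-\gamma)(1-q)$ and $\phi(t)=\nu(e^{tu})$. By (2), $u(y)$ is the weighted average of

- the values $u(z)$, with weights $\gamma F(y,z)$;
- the values $a(u(x)+\gamma\xi(x,y))$, with weights $bF(x,y)$;
- the value $0$, with weight $\zeta\rho(y)$.

Indeed, these weights sum to $\gamma\nu+b\nu^++(1-\gamma)(\nu-q\nu^+)=\nu+\gamma^2\nu^+$, evaluated at $y$. Apply Jensen's inequality to $v\mapsto e^{tv}$, sum over $y$, and use Assumption 2.1. This gives

$$\phi(t)+\gamma^2\nu^+(e^{tu})\le\gamma\,\nu^+(e^{tu})+b\,\phi(at)\,e^{a^2\gamma^2\eta^2t^2/2}+\zeta .$$

Since $\nu^+\le\nu/q$, we obtain

$$b'\phi(t)\le b\,\phi(at)\,e^{a^2\gamma^2\eta^2t^2/2}+\zeta,\qquad b'=1-\frac{\gamma(1-\gamma)}q=b+\zeta\,\frac{q-\gamma}q .$$

Let $\tilde\phi(t)=\phi(t)e^{-C_q^2\eta^2t^2/2}$. The identity $C_q^2=a^2(C_q^2+\gamma^2)$ yields

$$b'\tilde\phi(t)\le b\,\tilde\phi(at)+\zeta .$$

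Now iterate, noting that $\tilde\phi(a^jt)\to1$. If $q=1$, then $b'=b$ and $\zeta=0$, so $\tilde\phi(t)\le1$. If $q<1$, then $b'>b$, so $\tilde\phi(t)\le\zeta/(b'-b)=A_q$. $\square$

*Proof of Theorem 3.2.* For $q=1$ we have $b^2-\gamma^2=(1-\gamma)^2(1+\gamma^2)$. Hence $C_1=C_+$, and Lemma B.2 gives the first inequality.

If $P=P^*$, then (3) becomes

$$u(y)=\sum_xP^*(y,x)\big(2c\,u(x)+\gamma c\,\xi(x,y)\big).$$

Jensen's inequality gives $\phi(t)\le\phi(2ct)e^{\gamma^2c^2\eta^2t^2/2}$. Iterating yields the constant $\gamma c/\sqrt{1-4c^2}=C_-$.

In both cases, the bound on $J-\tilde J=\rho(u)$ follows by optimizing over $t$ in the Gibbs inequality $t\rho(u)\le\mathrm{KL}(\rho\|\omega)+\log\phi(t)$. $\square$

## C. Extremal Systems

We call $\rho(u)$ the *bias* of a system. By Lemma B.1, $u$ is linear in $V$ and depends on $V$ only through $\xi$.

**Lemma C.1.** *Each regret floor in Section 2 equals twice the supremum of $|\rho(u)|$ over the single-policy systems in its class.*

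*Proof.* Every maximizer of $\tilde J$ has suboptimality at most $2\max_\theta|J(\theta)-\tilde J(\theta)|$. Proposition 3.1 therefore gives the upper bound.

Conversely, suppose that $\rho(u)>\delta>0$, after changing the sign of $V$ if necessary. Give both policies $\theta=\pm1$ the transition matrix $P$, and set $V_\theta=\theta(V-\rho(V)+\delta)$. This problem belongs to the same class. It has $J(\theta)=\theta\delta$ and $\tilde J(\theta)=\theta(\delta-\rho(u))$. Hence $R_N/N\to2\delta$ almost surely. $\square$

**Lemma C.2.** *For a growing schedule and any $\eta,\kappa>0$, there are reversible systems that satisfy Assumption 2.1 and $\mathrm{KL}(\rho\|\omega)\le\kappa$ and have bias arbitrarily close to $C_-\eta\sqrt{2\kappa}$.*

*Proof.* Let $a=2c$ and $v=1/(1-a^2)$. For an integer $R$, let $(X,Y)$ have density proportional to $\exp(-(x^2-2axy+y^2)/2)$ on $[-R,R]^2$. Round both coordinates to the midpoints of cells of width $1/R$, obtaining $(s,s^+)$. This law is symmetric and has full support, so it defines a reversible irreducible chain. Let $V(s)=s$.

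*Noise.* Given $X=x$, the variable $Y$ is $\mathcal N(ax,1)$ conditioned on an interval. A unit Gaussian conditioned on an interval has variance at most one (Brascamp & Lieb, 1976), and this family is closed under exponential tilting. Hence the conditional mean $m(x)$ is $1$-Lipschitz with $m(0)=0$, and $Y-m(X)$ is conditionally sub-Gaussian with parameter $1$.

Given $s$, the remainder $m(X)+s^+-Y$ lies in an interval of length $2/R$. By Hoeffding's lemma and Hölder's inequality, $\xi$ is conditionally sub-Gaussian with parameter $1+1/R$.

*Error.* As $R\to\infty$, we have $m(x)\to ax$ and $|m(x)|\le|x|$. The density of $X$ is bounded by a fixed multiple of the $\mathcal N(0,v)$ density and converges to that density. Dominated convergence gives

$$\|PV-aV\|_{L^2(\omega)}\le\|m(X)-aX\|_{L^2}+1/R\to0 .$$

Substituting $\gamma cV$ for $u$ in (3) leaves the residual $\gamma^2P(PV-aV)$. Thus $\|u-\gamma cV\|_{L^2(\omega)}\to0$.

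*Bias.* Take $\rho(s)\propto e^{ts}\omega(s)$ with $0<t<\sqrt{2\kappa/v}$. By dominated convergence, $\mathrm{KL}(\rho\|\omega)\to t^2v/2<\kappa$ and $\rho(V)\to tv$, while $d\rho/d\omega$ stays bounded in $L^2(\omega)$. Therefore $\rho(u)\to\gamma c\,tv$.

Multiply $V$ by $\eta/(1+1/R)$ and let $t$ approach $\sqrt{2\kappa/v}$. The claim follows from $\gamma c\sqrt v=C_-$. $\square$

**The tree system.** Fix a depth $d\ge1$ and numbers $x,y,z\in(0,1)$. The states are

- a hub $o$;
- all words of length at most $d$ in the letters $\mathsf b$ and $\mathsf f$, including the empty word $\varnothing$;
- the words $\ell\mathsf b$, $\ell\mathsf{bb}$, $\ell\mathsf f$ and $\ell\mathsf{ff}$, for each word $\ell$ of length $d$.

For a word $w$ of length $|w|\le d$ with $i$ letters $\mathsf b$ and $j$ letters $\mathsf f$, put

$$E_w=z\,x^{2i}y^{2j},\qquad m_w=e^{-\kappa E_w}.$$

Give weight $m_w$ to each edge of the directed cycle

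$$o\to w\mathsf b^{n}\to\dots\to w\mathsf b\to w\to w\mathsf f\to\dots\to w\mathsf f^{n}\to o,\qquad n=d+2-|w| .$$

Add up the weights of all these cycles, add a loop of weight $1$ at $o$, and normalize. Inflow equals outflow at every state. The result is therefore the stationary edge distribution $\omega(s)P(s,s^+)$ of an irreducible chain. Let $\rho$ be the point mass at $\varnothing$.

Set $V=0$ at the hub and at all words of length at least $d$. For $|w|<d$, define by decreasing length

$$V(w)=V(w\mathsf{bf})+g_w,\qquad g_w=\sqrt{E_w-E_{w\mathsf b}} .$$

Neither the state set nor $V$ depends on $\kappa$.

**Lemma C.3.** *As $\kappa\to\infty$, the tree system eventually has $\mathrm{KL}(\rho\|\omega)\le\kappa$, and it satisfies Assumption 2.1 with parameter $(1+o(1))/\sqrt{2\kappa}$. For a growing schedule, and also for the geometric schedule with $M=e^\kappa$,*

$$\liminf_{\kappa\to\infty}u(\varnothing)\ge\frac{\gamma^2}{1+\gamma^2}\sqrt{z(1-x^2)}\ \sum_{j<d}\big(c(x+y)\big)^j .\tag{5}$$

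*Proof.* A word $w$ with $|w|\le d$ lies on its own cycle, and otherwise only on cycles of its proper prefixes. The latter have weight $o(m_w)$. Hence

$$\omega(w)\sim m_w,\qquad P(w,w\mathsf f)\to1,\qquad P^*(w,w\mathsf b)\to1,\qquad P(o,o)\to1 .$$

In particular, $\mathrm{KL}(\rho\|\omega)=z\kappa+o(1)$. Every word lies on some cycle, so $\min\omega\ge(1-o(1))e^{-z\kappa}$.

*Noise.* Only two kinds of states have more than one successor. The hub leads to $o$ or to a word $\ell\mathsf{bb}$ with $|\ell|=d$, and $V$ vanishes at all of these. A word $w\mathsf b$ with $|w|<d$ leads to $w$ with probability

$$p_w\sim m_w/m_{w\mathsf b}=e^{-\kappa g_w^2},$$

and otherwise to $w\mathsf{bf}$. Its value noise is $g_w$ times a centered Bernoulli$(p_w)$ variable.

The Kearns–Saul inequality (Kearns & Saul, 1998; Berend & Kontorovich, 2013) states that a Bernoulli$(p)$ variable $Z$ with $0<p<1/2$ satisfies

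$$\mathbb E\,e^{t(Z-p)}\le\exp\Big(\frac{(1-2p)\,t^2}{4\log((1-p)/p)}\Big)\qquad\text{for all }t\in\mathbb R .$$

This gives the claimed parameter.

*Bias for a growing schedule.* The noise $\xi$ tends to $g_w$ on each edge $w\mathsf b\to w$ with $|w|<d$, and to zero on every other edge. Hence $h\ge-o(1)$ everywhere, and $h(w)\to g_w$ for $|w|<d$. Moreover,

$$(P+P^*)^{|w|}(\varnothing,w)\ge1-o(1),$$

as one sees by using $P$ for each letter $\mathsf f$ and $P^*$ for each letter $\mathsf b$. The operator in (4) has nonnegative entries and bounded row sums. Therefore

$$\liminf u(\varnothing)\ge\frac{\gamma^2}{1+\gamma^2}\sum_{|w|<d}c^{|w|}g_w .$$

Since $g_w=\sqrt{z(1-x^2)}\,x^iy^j$, this is (5).

*Bias for the geometric schedule.* For large $\kappa$, every state $s$ has $P^{d+4}(s,o)\ge1/2$. By Doeblin's argument, $\sum_t\|\rho P^t-\omega\|_\infty\le2(d+4)$. Both $\nu$ and $\nu^+$ are thus within $2(d+4)e^{-\kappa}=o(\min\omega)$ of $\omega$.

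Divide each equation in (2) by the stationary probability of its state. The coefficients and right-hand side then differ from those of (3) by $o(1)$. The inverse matrix in (3) and the function $h$ are uniformly bounded, so the two solutions differ by $o(1)$. $\square$

As $d\to\infty$ and $z\to1$, the right side of (5) tends to

$$\frac{\gamma^2}{1+\gamma^2}\cdot\frac{\sqrt{1-x^2}}{1-c(x+y)} .\tag{6}$$

For $x=c/(1-c)$ and $y\to1$, this tends to $\gamma c/\sqrt{1-2c}=C_+$. For $x=y=2c$, it equals $\gamma c/\sqrt{1-4c^2}=C_-$.

*Proof of Theorem 3.3.* By Lemma C.1, it suffices to bound the largest bias. Theorem 3.2 gives both upper bounds, and Lemma C.2 gives the reversible lower bound.

For the remaining claim, fix $d,x,y,z$ so that the right side of (5) exceeds $C_+-\epsilon$. Multiply $V$ by $(1-o(1))\eta\sqrt{2\kappa}$ so that its noise parameter is $\eta$. By Lemma C.3, the bias is at least $(C_+-\epsilon)\eta\sqrt{2\kappa}$ for all large $\kappa$. $\square$

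*Proof of Theorem 3.4.* Take the tree system with $x=y=2c$, with $d$ large and $z$ close to one. Rescale $V$ as above. By Lemma C.3 and (6), $u(\varnothing)\ge G/2$ for all large $\kappa$.

Let $\iota$ exchange the letters $\mathsf b$ and $\mathsf f$, and let it fix $o$ and $\varnothing$. It maps the cycle of $w$ to the reversed cycle of $\iota w$, and $m_{\iota w}=m_w$. Thus $F(\iota s,\iota s^+)=F(s^+,s)$. The quadratic part of the loss,

$$Q(f)=(1+\gamma^2)\,\omega(f^2)-2\gamma\sum_{s,s^+}F(s,s^+)f(s)f(s^+),$$

therefore satisfies $Q(f\circ\iota)=Q(f)$.

*Making $W$ antisymmetric.* Suppose that a function $\psi$ satisfies

$$\psi(w\mathsf{bf})=\psi(w)\quad(|w|<d),\qquad\psi(\ell\mathsf{bb})=\psi(o)\quad(|\ell|=d).\tag{7}$$

Then $\psi$ is constant on the successors of every state. Replacing $V$ by $V+\psi$ thus leaves $\xi$ and $u$ unchanged, and replaces $W$ by $W+\psi$.

Set $\psi=-W$ at $o$ and at $\varnothing$. Treat the remaining pairs $\{v,\iota v\}$ in order of increasing length. A word on a left side of (7) ends in $\mathsf{bf}$ or $\mathsf{bb}$, so its partner ends in $\mathsf{fb}$ or $\mathsf{ff}$. Hence at most one member of each pair occurs on a left side. It occurs there once, and the corresponding right side is already defined.

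Call this member $v$ and define $\psi(v)$ by (7). If neither member occurs, choose either as $v$ and set $\psi(v)=0$. Then put

$$\psi(\iota v)=-W(\iota v)-W(v)-\psi(v).$$

After replacing $V$ by $V+\psi$, we have $W\circ\iota=-W$.

*The second system.* Define $P'(s,s^+)=P(\iota s,\iota s^+)$ and $r'=-r\circ\iota$. Its value function is $-V\circ\iota$. It has the same noise parameter and relative entropy as the first system. Since $L(f)=Q(f-W)+L(W)$, its loss is

$$L'(f)=L(-f\circ\iota)=Q(f+W\circ\iota)+L(W)=L(f).$$

As $W(\varnothing)=0$, the two returns are $u(\varnothing)$ and $-u(\varnothing)$. They differ by at least $G$.

Finally, assign $(P,r)$ to one of $m$ policies and $(P',r')$ to all others. The $m$ possible assignments give the rule identical inputs. For one of them, it selects the best policy with probability at most $1/m$. $\square$

*Proof of Theorem 3.6.* Summing (2) over $y$ gives $(1-\gamma)(\nu-\gamma\nu^+)(u)=0$. For $q=\gamma$ we have $\nu-\gamma\nu^+=(1-\gamma)\rho$, so $\rho(u)=0$. Proposition 3.1 now yields the first part.

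For $\gamma<q<1$, we have $\rho\le M\nu$. Jensen's inequality and Lemma B.2 give

$$e^{t\rho(u)}\le MA_q\,e^{C_q^2\eta^2t^2/2},\qquad\text{and hence}\qquad|\rho(u)|\le C_q\,\eta\sqrt{2\log(MA_q)} .$$

As $M\to\infty$, we have $C_q\to C_+$ and $A_q\to1/(1-\gamma)$. The matching lower bound on the bias follows from Lemma C.3 with $\kappa=\log M$, using the parameters and rescaling from the proof of Theorem 3.3. Lemma C.1 converts both bounds into the claimed regret floor. $\square$
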